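# Universal Algorithms: The Sharp Constant on Polytopes and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson and Leith proved that lazy Subgradient on a polytope has antagonistic regret $O(LD\sqrt N)$ and i.i.d pseudo-regret $O(L^2D^2/\Delta)$. We find the sharp form of this guarantee. For each $\varepsilon\in(0,1]$ we give an anytime algorithm with regret $O(LD\sqrt{N\log(4/\varepsilon)})$ and pseudo-regret $(1+\varepsilon)\sigma^2D^2/(2\Delta)+o(1/\Delta)$, where $\sigma^2\le L^2$ is the unknown variance of the costs. Both the constant $1/2$ and the factor $\sqrt{\log(1/\varepsilon)}$ are optimal. We also determine the exact leading term for the simplex, cube, Birkhoff polytope, permutahedron and signed permutahedron. The upper bounds rest on a comparison valid for every compact convex domain, i.i.d law and horizon: the pseudo-regret is at most $1+\varepsilon$ times that of Follow-the-Leader, plus $\varepsilon LD$. The optimal action need not be unique.

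**Keywords:** regret minimisation, universal algorithms, Follow-the-Leader, polytopes, random order

## 1. Introduction

An algorithm for online linear optimisation on a polytope is called *universal* if it has $O(\sqrt N)$ regret against all cost sequences and bounded pseudo-regret against i.i.d ones. The main theorem of Anderson and Leith (2020, Theorem 8) says lazy Subgradient is universal. If the diameter is $D$, the costs have norm at most $L$, the noise has norm at most $R$ and the suboptimality gap is $\Delta$, their pseudo-regret bound has leading term
$$\left(60L^2+30\sqrt{\pi/2}\,LR+15R^2\right)\frac{D^2}{\Delta}.$$

We ask how small the bracket can be for a universal algorithm. The infimum is $\sigma^2/2$, half the variance of the cost vector. No algorithm does better over all polytopes, even one with no antagonistic guarantee. The infimum is not attained, and coming within a factor $1+\varepsilon$ of it multiplies the antagonistic regret by $\Theta(\sqrt{\log(1/\varepsilon)})$.

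Subgradient with its standard parameter $D/2L$ does not admit such a bound. Start it at the centre of an interval of length $D$ and give it the constant cost $\Delta/D$. It stays in the middle half of the interval for $L^2D^2/4\Delta^2$ turns. So its pseudo-regret is at least $L^2D^2/16\Delta$ although $\sigma=0$.

The natural candidate for i.i.d costs is Follow-the-Leader (FTL), which has linear antagonistic regret. One could abandon FTL for Subgradient once its regret passes a multiple of $\sqrt n$. However the regret of FTL fluctuates on the scale $\sqrt n$, so i.i.d data raise false alarms with constant probability, and the cost of Subgradient returns.

We insert a middle stage, which averages the leaders of all subsamples. Its pseudo-regret is at most twice that of FTL. On i.i.d data its regret passes a suitable multiple of $\sqrt n$ only with probability $e^{-\Omega(\sqrt n)}$. Thus a false alarm in the first stage is cheap, and a false alarm in the second is very rare.

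### 1.1 Related Work

Mourtada and Gaïffas (2019) proved Hedge is universal on the simplex, with a lower bound of matching order. Anderson and Leith (2020) treat all polytopes and allow several optimal vertices. Koolen et al. (2016) get fast rates under a Bernstein condition, which can fail when optimal vertices tie. For curved domains see Huang et al. (2017), Anderson and Leith (2021), Tsuchiya and Ito (2024) and Mayo (2026). Kotłowski (2018) shows FTL is minimax in certain purely stochastic expert problems.

The closest work protects FTL against antagonistic data. Sani et al. (2014) stay within an additive constant of FTL, but with worst-case regret $O(\sqrt{N\log N})$. The trade-offs of Even-Dar et al. (2008) and Koolen (2013) permit $O(\sqrt N)$ regret only by conceding order $\sqrt N$ to the benchmark.

FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024) come within a constant factor of the *regret* of FTL. For a known horizon, raising the threshold in SMART makes this factor $1+\varepsilon$, at the price of a factor $1/\varepsilon$ in the worst case. When optimal vertices tie, the regret of FTL can have order $\sqrt N$, so these results do not give bounded pseudo-regret. We compare the pseudo-regrets directly and pay only $\sqrt{\log(1/\varepsilon)}$.

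Three of our ingredients come from earlier work. Monitoring the regret of FTL is the idea behind FlipFlop and SMART. Following the leader of a subsample is the dropout perturbation of van Erven et al. (2014). Turning a leave-one-out bound into a tail bound by reading the sample backwards appears in Wu et al. (2023) and Aden-Ali et al. (2023).

### 1.2 Results and Contribution

Theorem 1 in Section 2 is the comparison with FTL. It applies whenever some algorithm has $O(\sqrt N)$ regret, whatever norm bounds the costs.

Theorem 7 in Section 3 is the improved polytope theorem. It gives the leading term $(1+\varepsilon)\sigma^2D^2/(2\Delta)$, with a lower-order remainder that depends on dimension. It also gives the dimension-free bound $O(LD+\sigma^2D^2/\Delta)$. Section 3.1 treats the five examples of Anderson and Leith, and improves their bounds by a factor of order $d$ for the cube and $d^2$ for the permutahedra.

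Section 4 proves that all five leading terms are exact and that the dependence on $\varepsilon$ is optimal. Section 5 treats intrinsic bounds on the costs. Section 6 gives a polynomial-time version of the algorithm and lists what remains open. Our absolute constants in the antagonistic bound are larger than those for Subgradient, and we have not optimised them.

### Terminology and Notation

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D$. On turn $n$ we select $x_n\in\mathcal X$ and then see a cost vector $b_n$ from a known set $\mathcal C=-\mathcal C$. Write
$$m(S)=\min_{x\in\mathcal X}S\cdot x,\qquad w(S)=\max_{x,y\in\mathcal X}S\cdot(x-y)=-m(S)-m(-S).$$
The function $m$ is concave, positively homogeneous and superadditive, and $w$ is a seminorm. Let $\pi(S)$ be a fixed measurable choice of minimiser of $S\cdot x$. On a polytope we take it to be a vertex.

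Put $S_n=b_1+\dots+b_n$ and $S_I=\sum_{i\in I}b_i$. The *regret* is $\sum_{n\le N}b_n\cdot x_n-m(S_N)$. FTL plays $\pi(S_{n-1})$ on turn $n$.

We assume $w(b)\le H$ on $\mathcal C$. We also assume a deterministic *fallback* algorithm $\mathcal A$ with regret at most $G\sqrt N$ for every $N$ and every sequence in $\mathcal C$, where $G\ge H>0$. In the *Euclidean setting* $\mathcal C=\{b:\|b\|\le L\}$ and $\mathcal A$ is lazy Subgradient. Then we can take $H=LD$ and $G=3LD$ (Anderson and Leith, 2020, Theorem 1).

When the costs are i.i.d we call them $a_1,a_2,\dots$ and write $a=\mathbb E[a_1]$ and $\sigma^2=\mathbb E\|a_1-a\|^2$. The gap of an action is $g(x)=a\cdot x-m(a)\in[0,H]$. The *pseudo-regrets* of our algorithm and of FTL are
$$\mathcal R_N=\sum_{n=1}^N\mathbb E\,g(x_n),\qquad \Lambda_N=\sum_{k=0}^{N-1}\lambda_k\quad\text{where }\lambda_k=\mathbb E\,g(\pi(S_k)).$$
On a polytope $\Delta$ is the least positive gap of a vertex. If there is none then every algorithm has zero pseudo-regret, so we exclude that case.

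Define $\ell(S,b)=b\cdot\pi(S)+m(S)-m(S+b)$. Since $m(S+b)\le(S+b)\cdot\pi(S)$ and $m(S)\le S\cdot\pi(S+b)$, for $b\in\mathcal C$ we have
$$0\le\ell(S,b)\le b\cdot\big(\pi(S)-\pi(S+b)\big)\le H.\tag{1}$$
For $I$ a uniformly random subset of $\{1,\dots,n-1\}$ put
$$z_n=\mathbb E_I\,\pi(S_I),\qquad\delta_n=\mathbb E_I\,\ell(S_I,b_n).$$
The algorithm watches two nondecreasing counters,
$$F_n=\sum_{t\le n}\ell(S_{t-1},b_t),\qquad Q_n=\sum_{t\le n}\delta_t.$$
By telescoping, $F_n$ is the regret FTL would have after $n$ turns.

> **Algorithm 1: Three-Stage Leader**
>
> **Data:** Parameter $\varepsilon\in(0,1]$. Put $\tau=\log(4/\varepsilon)$ and $K=17G+5H\sqrt{2\tau}$.
>
> Epoch $j=0,1,\dots$ consists of the turns $2^j\le n<2^{j+1}$ and has threshold $T_j=K2^{(j+1)/2}$. On turn $n$ of epoch $j$:
>
> 1. If $F_{n-1}\le T_j$, play $\pi(S_{n-1})$.
> 2. Otherwise, if $Q_{n-1}\le T_j$, play $z_n$.
> 3. Otherwise follow a copy of $\mathcal A$ started on the first such turn of the epoch.

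## 2. General Domains

**Theorem 1** *For every sequence in $\mathcal C$ and every $N$, Algorithm 1 has regret at most*
$$\left(59G+20H\sqrt{\log(4/\varepsilon)}\right)\sqrt N.$$
*For every i.i.d law on $\mathcal C$ and every $N$ its pseudo-regret satisfies*
$$\mathcal R_N\le(1+\varepsilon)\Lambda_N+\varepsilon H.$$
*Moreover, under every such law the expected total number of turns in stage 3 is at most $\varepsilon$.*

We first prove the antagonistic bound and then study the two counters when the costs arrive in random order. In this section $s_1,s_2,\dots$ are independent uniform signs. The first lemma is the standard random-sign bound.

**Lemma 2** *For $b_1,\dots,b_n\in\mathcal C$ we have $-\mathbb E\,m(\sum_i s_ib_i)\le G\sqrt n$ and $\mathbb E\,w(\sum_i s_ib_i)\le2G\sqrt n$.*

**Proof** Run $\mathcal A$ on the costs $s_ib_i$. Its expected cost is zero, so its expected regret is $-\mathbb E\,m(\sum_i s_ib_i)$. The second claim follows by symmetry. ∎

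Next we find a potential for stage 2.

**Lemma 3** *Let $M_n=\mathbb E\,m(S_n+\sum_{i\le n}s_ib_i)$. Then*
$$b_n\cdot z_n=M_n-M_{n-1}+\delta_n,\qquad m(S_n)-G\sqrt n\le M_n\le m(S_n).$$

**Proof** We have $M_n=2\,\mathbb E\,m(S_J)$ for $J=\{i\le n:s_i=1\}$. Splitting on whether $n\in J$ gives $M_n-M_{n-1}=\mathbb E_I[m(S_I+b_n)-m(S_I)]$. This proves the identity. The upper bound is Jensen's inequality. The lower bound follows from superadditivity and Lemma 2. ∎

**Lemma 4** *The regret bound of Theorem 1 holds.*

**Proof** The counters are nondecreasing, so within an epoch each stage occupies an interval of turns, possibly empty. The regret is the sum, over these intervals $(p,p']$ up to turn $N$, of
$$\sum_{p<n\le p'}b_n\cdot x_n-\big(m(S_{p'})-m(S_p)\big).$$
In epoch $j$ we bound this quantity as follows.

- In stage 1 it equals $F_{p'}-F_p$.
- In stage 2 it is at most $Q_{p'}-Q_p+G2^{(j+1)/2}$, by Lemma 3.
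- In stage 3 it is at most $G2^{j/2}$, because $m(S_{p'}-S_p)\le m(S_{p'})-m(S_p)$.

Every threshold used up to turn $N$ is at most $K\sqrt{2N}$. The increments of $F$ over all stage 1 turns sum to at most its value after the last such turn. By (1) this is at most $K\sqrt{2N}+H$. The same holds for $Q$ and stage 2. So the regret is at most
$$2K\sqrt{2N}+2H+(1+\sqrt2)G\sum_{2^j\le N}2^{j/2}\le\big(34\sqrt2+2+8.25\big)G\sqrt N+20H\sqrt{\tau N}.$$
The bracket is less than $59$. ∎

In the next two lemmas $b_1,\dots,b_n$ is a uniformly random ordering of a fixed list of $n$ items from $\mathcal C$. It is essential that the bounds hold for every list.

**Lemma 5** *In random order, $P(F_n>K\sqrt n)\le\varepsilon/2$.*

**Proof** We may assume $n\ge2$, since $F_0=0$ and $F_1\le H$. The point $x^*=\pi(S_n)$ does not depend on the ordering. Given the first $k$ items, $b_{k+1}$ has mean $\mu_k=(S_n-S_k)/(n-k)$. Write
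$$F_n=\sum_{k=0}^{n-1}(b_{k+1}-\mu_k)\cdot(\pi(S_k)-x^*)+\sum_{k=0}^{n-1}\mu_k\cdot(\pi(S_k)-x^*).\tag{2}$$
The first sum is a martingale whose increments have conditional range at most $2H$. By Azuma–Hoeffding it exceeds $H\sqrt{2n\tau}$ with probability at most $e^{-\tau}$.

For the second sum put $V_k=S_k-\frac knS_n$. The term $k=0$ is at most $H$. For $k\ge1$ we have $S_k\cdot(\pi(S_k)-x^*)\le0$, so the term is at most
$$w\Big(\mu_k-\frac{S_k}k\Big)=\Big(\frac1k+\frac1{n-k}\Big)w(V_k).$$
Hence the second sum in (2) is at most
$$H+\sum_{k=1}^{n-1}\frac{w(V_k)+w(V_{n-k})}k.\tag{3}$$
Reversing the order shows $w(V_k)$ and $w(V_{n-k})$ have the same law.

We claim $\mathbb E\,w(V_k)\le4G\sqrt k$. By the last remark it suffices to take $k\le n/2$. Given the first $k$ items, the vector $U=\sum_{i\le k}(b_i-b_{k+i})$ has mean $\frac n{n-k}V_k$. So $\mathbb E\,w(V_k)\le\mathbb E\,w(U)$. Swapping the pairs at random shows $U$ has the law of $\sum_{i\le k}s_i(b_i-b_{k+i})$. The claim now follows from Lemma 2.

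Reveal the first $k$ items one at a time. Two outcomes of a draw can be coupled by exchanging the two items concerned. This replaces at most one member of the first $k$, so it changes $w(V_k)$ by at most $2H$. Thus the Doob martingale of $w(V_k)$ has $k$ increments of conditional range at most $2H$. Hoeffding's lemma gives
$$\mathbb E\exp\Big(\theta\Big(\frac{w(V_k)}{\sqrt k}-4G\Big)\Big)\le e^{\theta^2H^2/2}\qquad(\theta\ge0),$$
and the same bound holds for $w(V_{n-k})/\sqrt k-4G$.

The sum in (3) equals $\Omega(4G+Y)$, where $\Omega=2\sum_{k<n}k^{-1/2}\le4\sqrt n$ and $Y$ is a convex combination of these $2(n-1)$ variables. By convexity $Y$ satisfies the same exponential bound. So $P(Y>H\sqrt{2\tau})\le e^{-\tau}$.

Outside an event of probability $2e^{-\tau}=\varepsilon/2$ we conclude $F_n\le H+16G\sqrt n+5H\sqrt{2n\tau}\le K\sqrt n$. ∎

The second counter has a much lighter tail.

**Lemma 6** *In random order, $P(Q_n>7G\sqrt n+y)\le e^{-y/H}$ for all $y\ge0$.*

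**Proof** Let $J=\{i\le t:s_i=1\}$. By (1),
$$\delta_t\le\mathbb E_I\big[b_t\cdot(\pi(S_I)-\pi(S_I+b_t))\big]=-2\,\mathbb E_s\big[s_tb_t\cdot\pi(S_J)\big].$$
Let $\mathcal G_t$ record which items occupy positions $t+1,\dots,n$. Given $\mathcal G_t$, the set of the first $t$ items is fixed, and each is equally likely to be in position $t$. Averaging over this choice and using Lemma 2 gives
$$\mathbb E[\delta_t\mid\mathcal G_t]\le-\frac2t\,\mathbb E_s\Big[\sum_{i\le t}s_ib_i\cdot\pi(S_J)\Big]\le-\frac2t\,\mathbb E_s\,m\Big(\sum_{i\le t}s_ib_i\Big)\le\frac{2G}{\sqrt t}.$$
Each $\delta_i$ is symmetric in the first $i-1$ items. So $\delta_{t+1},\dots,\delta_n$ are determined by $\mathcal G_t$. Use $e^u\le1+(e-1)u$ on $[0,1]$ and condition on $\mathcal G_1,\mathcal G_2,\dots$ in turn to get
$$\mathbb E\,e^{Q_n/H}\le\mathbb E\prod_{t\le n}\Big(1+(e-1)\frac{\delta_t}H\Big)\le\exp\Big(\frac{2(e-1)G}H\sum_{t\le n}\frac1{\sqrt t}\Big)\le e^{7G\sqrt n/H}.\tag{4}$$
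Markov's inequality finishes the proof. ∎

**Proof of Theorem 1** Lemma 4 gives the regret bound. Now let the costs be i.i.d. Permuting $a_1,\dots,a_{n-1}$ at random does not change their law, so Lemmas 5 and 6 apply conditionally on the unordered sample. The threshold on turn $n$ exceeds $K\sqrt n$. We bound the contribution of each stage to $\mathcal R_N$.

*Stage 1.* Since $g\ge0$ this contributes at most $\Lambda_N$.

*Stage 2.* This requires $F_{n-1}>K\sqrt n$. The number $g(z_n)\ge0$ depends only on the unordered sample. So Lemma 5 gives
$$\mathbb E\big[g(z_n)\mathbf 1\{F_{n-1}>K\sqrt n\}\big]\le\frac\varepsilon2\,\mathbb E\,g(z_n)=\frac\varepsilon2\sum_{k<n}\binom{n-1}k2^{-(n-1)}\lambda_k.$$
For each $k$ we have $\sum_{i\ge k}\binom ik2^{-i}=2$. Summing over $n\le N$, this stage contributes at most $\varepsilon\Lambda_N$.

*Stage 3.* This requires $Q_{n-1}>K\sqrt n$. Since $Q_{n-1}\le nH$, it forces $\sqrt n>K/H>5\sqrt{2\tau}$. As $K-7G\ge(10+5\sqrt{2\tau})H$, Lemma 6 bounds its probability by
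$$\exp\big(-(10+5\sqrt{2\tau})\sqrt n\big)\le e^{-50\tau}e^{-10\sqrt n}.$$
These probabilities sum to at most $\varepsilon$. Each turn in this stage has gap at most $H$, so it contributes at most $\varepsilon H$. ∎

## 3. Polytopes

In this section the domain is a polytope $\mathcal P$ and we are in the Euclidean setting.

**Theorem 7** *Algorithm 1 has regret $O(LD\sqrt{N\log(4/\varepsilon)})$, with an absolute constant. For i.i.d costs its pseudo-regret satisfies*
$$\mathcal R_\infty\le(1+\varepsilon)\Big(3LD+\frac{6\sigma^2D^2}\Delta\Big)+\varepsilon LD.$$
*For every $\alpha\in(0,1]$ it also satisfies*
$$\mathcal R_\infty\le(1+\varepsilon)\Big((1+\alpha)\frac{\sigma^2D^2}{2\Delta}+\frac{650\sqrt d\,LD}\alpha\log^2\frac{eLD}\Delta\Big)+\varepsilon LD.$$

The number $\alpha$ appears only in the analysis. By Theorem 1 we need only study FTL. Put $\xi_n=S_n/n-a$ and $R=2L$ and $r=\Delta/D$. Then $\|a_i-a\|\le R$ and $r\le L$. The next two lemmas hold for any rule that breaks ties between vertices.

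**Lemma 8** *We have $\Lambda_\infty\le3LD+6\sigma^2D^2/\Delta$.*

**Proof** The vertex $\pi(S_n)$ minimises $(a+\xi_n)\cdot x$, so its gap is at most $D\|\xi_n\|$. The gap is also either zero or at least $\Delta$. Hence it is at most $D\|\xi_n\|\mathbf 1\{\|\xi_n\|\ge r\}$. Expanding and using independence gives
$$\mathbb E\|\xi_n\|^2=\sigma^2/n,\qquad\mathbb E\|n\xi_n\|^4\le3n(n-1)\sigma^4+nR^2\sigma^2.\tag{5}$$
So for $n\ge1$,
$$\frac{\lambda_n}D\le\min\Big\{\frac\sigma{\sqrt n},\frac{\mathbb E\|\xi_n\|^4}{r^3}\Big\}\le\min\Big\{\frac\sigma{\sqrt n},\frac{3\sigma^4}{n^2r^3}\Big\}+\min\Big\{\frac\sigma{\sqrt n},\frac{R^2\sigma^2}{n^3r^3}\Big\}.\tag{6}$$
Both terms decrease in $n$, so their sums are at most their integrals over $(0,\infty)$. The first integral is $3^{4/3}\sigma^2/r$. The second is $\frac52(\sigma^2/r)^{3/5}R^{2/5}$, which is at most $\frac32\sigma^2/r+R$ by the weighted AM–GM inequality. Finally add $\lambda_0\le LD$. ∎

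For the sharp constant we compare $\xi_n$ with a Gaussian. The gap of the leader is discontinuous in $\xi_n$, so we first bound it by a Lipschitz function.

**Lemma 9** *For each $\alpha\in(0,1]$,*
$$\Lambda_\infty\le(1+\alpha)\frac{\sigma^2D^2}{2\Delta}+\frac{650\sqrt d\,LD}\alpha\log^2\frac{eLD}\Delta.$$

**Proof** Let $\mathcal P^*=\{x\in\mathcal P:g(x)=0\}$ and define
$$\Phi(\xi)=\max_{x\in\mathcal P}\big(-\xi\cdot x-g(x)\big),\qquad\Phi_0(\xi)=\max_{x\in\mathcal P^*}(-\xi\cdot x),\qquad\Psi=\Phi-\Phi_0\ge0.$$
Both maxima are piecewise linear with gradients in $-\mathcal P$. So $\Psi$ is $D$-Lipschitz, and
$$\Gamma(\xi)=\frac{\Psi((1+\alpha)\xi)-(1+\alpha)\Psi(\xi)}\alpha$$
is $4D/\alpha$-Lipschitz.

A minimiser $x$ of $(a+\xi)\cdot x$ attains $\Phi(\xi)$. Using the same $x$ at $(1+\alpha)\xi$ gives $\Phi((1+\alpha)\xi)\ge(1+\alpha)\Phi(\xi)+\alpha g(x)$. Since $\Phi_0$ is positively homogeneous we get
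$$0\le g(x)\le\Gamma(\xi).\tag{7}$$

*The Gaussian sum.* Let $Z$ be a centred Gaussian vector with the covariance of $a_1$. The function $\psi(t)=\Psi(tZ)$ is convex on $t\ge0$. Hence $\Gamma(tZ)$ is nondecreasing in $t$, since its derivative is $\frac{1+\alpha}\alpha(\psi'((1+\alpha)t)-\psi'(t))\ge0$ almost everywhere.

Put $u(\xi)=\max_{x\in\mathcal P}(-\xi\cdot x)-\Phi_0(\xi)\ge0$. The maximum defining $\Phi$ is attained at a vertex, whose gap is zero or at least $\Delta$. Therefore $\Psi\le(u-\Delta)_+$ and
$$\int_0^\infty\Psi(Z/\sqrt t)\,dt\le\int_0^\infty\Big(\frac{u(Z)}{\sqrt t}-\Delta\Big)_+dt=\frac{u(Z)^2}\Delta.$$
Replacing $Z$ by $(1+\alpha)Z$ multiplies the left-hand side by $(1+\alpha)^2$. So
$$\sum_{n\ge1}\Gamma(Z/\sqrt n)\le\int_0^\infty\Gamma(Z/\sqrt t)\,dt=(1+\alpha)\int_0^\infty\Psi(Z/\sqrt t)\,dt\le(1+\alpha)\frac{u(Z)^2}\Delta.$$
Now $u(Z)+u(-Z)\le w(Z)\le D\|Z\|$ and both terms are nonnegative. Since $Z$ is symmetric, $\mathbb E\,u(Z)^2\le\sigma^2D^2/2$. Thus
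$$\sum_{n\ge1}\mathbb E\,\Gamma(Z/\sqrt n)\le(1+\alpha)\frac{\sigma^2D^2}{2\Delta}.\tag{8}$$

*The initial segment.* Let $n_0=\lceil(R/r)^3\rceil\le9(L/r)^3$. By (7) and the Wasserstein bound of Theorem 15 in Appendix B,
$$\lambda_n\le\mathbb E\,\Gamma(Z/\sqrt n)+\frac{4D}\alpha\cdot\frac{5\sqrt d\,R(1+\log n)}n.$$
Over $1\le n\le n_0$ the error terms sum to at most
$$\frac{40\sqrt d\,LD}\alpha(1+\log n_0)^2\le\frac{640\sqrt d\,LD}\alpha\log^2\frac{eL}r.$$

*The final segment.* By (5) and (6) we have $\lambda_n\le3DR^4/(n^2r^3)$. So the turns $n>n_0$ contribute at most $3DR=6LD$. Add these bounds to (8) and $\lambda_0\le LD$. ∎

**Proof of Theorem 7** Apply Theorem 1 with $H=LD$ and $G=3LD$, and use Lemmas 8 and 9. ∎

From now on $o(1/\Delta)$ refers to $\Delta\to0$ with $\mathcal P$ and $L$ fixed, uniformly over the law of the costs. Taking $\alpha=\sqrt{\Delta/LD}$ gives the following.

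**Corollary 10** *Algorithm 1 has $\mathcal R_\infty\le(1+\varepsilon)\dfrac{\sigma^2D^2}{2\Delta}+o(1/\Delta)$.*

### 3.1 Examples with Euclidean Bounds

Theorem 1 holds for each law separately, so any better bound for FTL passes to Algorithm 1 without retuning. Table 1 assigns a constant $\kappa$ to each example of Anderson and Leith, for $d\ge2$. Appendix A has the definitions.

| Polytope | Order of $L^2D^2/\Delta$ | $\kappa$ | Exact leading term $\kappa\sigma^2/2\Delta$ |
|---|---|---|---|
| Simplex | $L^2/\Delta$ | $2$ | $\sigma^2/\Delta$ |
| Cube | $L^2d/\Delta$ | $4$ | $2\sigma^2/\Delta$ |
| Birkhoff ($d\times d$) | $L^2d/\Delta$ | $2d$ | $d\sigma^2/\Delta$ |
| Permutahedron | $L^2d^3/\Delta$ | $d$ | $d\sigma^2/2\Delta$ |
| Signed permutahedron | $L^2d^3/\Delta$ | $2(d+1)$ | $(d+1)\sigma^2/\Delta$ |

*Table 1: The bound of Anderson and Leith, and the leading terms given by Theorems 11 and 12.*

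**Theorem 11** *On each polytope of Table 1, Algorithm 1 has*
$$\mathcal R_\infty\le(1+\varepsilon)\frac{\kappa\sigma^2}{2\Delta}+o(1/\Delta).\tag{9}$$
*It also has $\mathcal R_\infty=O(LD+\kappa\sigma^2/\Delta)$ with an absolute constant.*

**Proof** For the simplex and Birkhoff polytope $\kappa=D^2$, so Theorem 7 and Corollary 10 apply.

The other three polytopes have the form $c+\sum_i[-h_i/2,h_i/2]$. Put $\Delta_i=|a\cdot h_i|$, and choose the sign of each $h_i$ so that $a\cdot h_i\ge0$. Appendix A shows that each nonzero $\Delta_i$ is at least $\Delta$, and that $\sum_ih_ih_i^\top$ has largest eigenvalue $\kappa$. So the variances $\sigma_i^2$ of $a_1\cdot h_i$ sum to at most $\kappa\sigma^2$.

Write $\pi(S_n)=c+\sum_it_ih_i$ with $|t_i|\le\frac12$. Minimality forces $t_i=-\frac12$ whenever $S_n\cdot h_i>0$. The gap is $\sum_i\Delta_i(t_i+\frac12)$, so
$$\Lambda_\infty\le\sum_{i:\Delta_i>0}\Delta_i\sum_{n\ge0}P(S_n\cdot h_i\le0).$$
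Term $i$ is the pseudo-regret of FTL on $[-\frac12,\frac12]$ with scalar costs $a_n\cdot h_i$ and ties broken towards $+\frac12$. By Lemma 9 it is at most $\sigma_i^2/(2\Delta)+o(1/\Delta)$. Summing over $i$ and applying Theorem 1 gives (9).

Alternatively the renewal bound of Theorem 16 in Appendix B gives
$$\Lambda_\infty\le\sum_{i:\Delta_i>0}\frac{\mathbb E(a_1\cdot h_i)^2}{\Delta_i}.\tag{10}$$
Since $\sum_i\Delta_i=w(a)\le LD$, this is at most $LD+\kappa\sigma^2/\Delta$. Theorem 1 then gives the second claim. ∎

## 4. Lower Bounds

Here algorithms may be randomised, and a regret bound means a bound in expectation for each fixed sequence. For a standard normal variable $Z$ and $C\ge0$ define
$$q(C)=\mathbb E\big(|Z|/2-C\big)_+^2\ \ge\ \tfrac14P(|Z|\ge2C+1).$$

**Theorem 12** *Let $\mathcal P$ be a polytope from Table 1, or any polytope with an edge of length $D$, in which case put $\kappa=D^2$. Fix $0<\sigma<L$ and any algorithm. For every sufficiently small $\Delta$ there is an i.i.d law with $\|a_n\|\le L$, variance at most $\sigma^2$ and gap $\Delta$, under which the total pseudo-regret is at least $\kappa\sigma^2/(2\Delta)$.*

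*If the algorithm has regret at most $C\sigma D\sqrt N$ for all $N$ and all costs of norm at most $L$, the lower bound improves to*
$$\Big(1+\frac{q(2C)^2}7\Big)\frac{\kappa\sigma^2}{2\Delta}.$$

The proof reduces to a game on an interval.

**Lemma 13** *Consider any algorithm on $[-\frac12,\frac12]$ with costs in $\{-1,1\}$. For $0<\mu<1$ let $P_\pm$ be the i.i.d laws with means $\pm\mu$. The average of the total pseudo-regrets under $P_+$ and $P_-$ is at least $1/(2\mu)$. If the regret is always at most $C\sqrt N$, then for all sufficiently small $\mu$ the average is at least $(1+q(C)^2/7)/(2\mu)$.*

**Proof** Replacing each action by its mean given the costs, we may assume the actions $y_n$ are deterministic functions of the past. Let $y^\circ_{n+1}=-\frac12\operatorname{sign}(S_n)$, with $\operatorname{sign}(0)=0$.

Under $P_+$ the walk $S_n$ visits $-k$ an expected $\frac1\mu\big(\frac{1-\mu}{1+\mu}\big)^k$ times, for each $k\ge0$. The rule $y^\circ$ has gap $\mu/2$ at zero and $\mu$ below zero. So its total pseudo-regret is $\frac12+\frac{1-\mu}{2\mu}=\frac1{2\mu}$, and the same holds under $P_-$.

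Let $P_0$ be the law with mean zero, and put $\beta=\operatorname{artanh}\mu\ge\mu$ and $\rho_n=|y_{n+1}-y^\circ_{n+1}|\le1$. On the first $n$ costs, $P_\pm$ has density $(1-\mu^2)^{n/2}e^{\pm\beta S_n}$ relative to $P_0$. The gap of $y$ under $P_\pm$ is $\mu/2\pm\mu y$. Hence the average pseudo-regret equals
$$\frac1{2\mu}+\mu\sum_{n\ge0}(1-\mu^2)^{n/2}\,\mathbb E_0\big[\rho_n\sinh(\beta|S_n|)\big].\tag{11}$$
This proves the first claim.

Now let $N=\lfloor\mu^{-2}\rfloor\to\infty$ and write $q=q(C)$. The regret of $y^\circ$ is $F^\circ=\frac12\#\{0\le n<N:S_n=0\}$. Under $P_0$ the ratio $F^\circ/\sqrt N$ converges in law to $|Z|/2$ (Feller, 1968, Chapter III).

The difference between the regrets of $y^\circ$ and $y$ is the $P_0$-martingale $\sum_{n\le N}b_n(y^\circ_n-y_n)$. It is at least $F^\circ-C\sqrt N$. Taking second moments and using Fatou's lemma,
$$\sum_{n<N}\mathbb E_0\rho_n\ge\sum_{n<N}\mathbb E_0\rho_n^2\ge\mathbb E_0(F^\circ-C\sqrt N)_+^2\ge(q-o(1))N.$$
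For fixed $\theta>0$ the central limit theorem gives
$$\frac1N\sum_{n<N}P_0(|S_n|<\theta\sqrt N)\to\int_0^1P(\sqrt t\,|Z|<\theta)\,dt\le2\theta.$$
Taking $\theta=q/4$ we get
$$\sum_{n<N}\mathbb E_0\big[\rho_n|S_n|\big]\ge\theta\sqrt N\,(q-2\theta-o(1))N=\Big(\frac{q^2}8-o(1)\Big)N^{3/2}.$$
For $n<N$ we have $(1-\mu^2)^{n/2}\ge e^{-1/2}-o(1)$ and $\sinh(\beta|S_n|)\ge\mu|S_n|$. So the second term of (11) is at least $(e^{-1/2}q^2/8-o(1))/\mu$. For small $\mu$ this exceeds $q^2/(14\mu)$. ∎

**Proof of Theorem 12** Appendix A gives a unit vector $v$ and a face $\mathcal F$, possibly all of $\mathcal P$, with these properties.

- The intervals $v\cdot\mathcal F$ and $v\cdot\mathcal P$ coincide and have length $W\ge D/2$.
- On $\mathcal F$ the costs $v$ and $-v$ both have suboptimality gap $\gamma$, where $W\gamma=\kappa$.

Choose $a_0$ with $\|a_0\|\le L-\sigma$ whose set of minimisers is $\mathcal F$. Use the costs $a_0+\sigma s_nv$ with $s_n=\pm1$. If the $s_n$ are i.i.d with mean $\pm\mu$, the variance is at most $\sigma^2$. For small $\mu$ the gap is $\Delta=\mu\sigma\gamma$, since vertices outside $\mathcal F$ have gaps bounded away from zero.

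Centre and rescale $v\cdot x_n$ to get $y_n\in[-\frac12,\frac12]$. The term $a_0\cdot x$ is least on $\mathcal F$, and $\mathcal F$ reaches both ends of the interval. So the regret and pseudo-regret of $x_n$ are at least $\sigma W$ times those of $y_n$ against the costs $s_n$. In particular a regret bound $C\sigma D\sqrt N$ for $x_n$ gives the bound $2C\sqrt N$ for $y_n$. Now apply Lemma 13 and note that $\sigma W/(2\mu)=\kappa\sigma^2/(2\Delta)$. ∎

Take $\sigma=L/2$. Any algorithm satisfying (9) with regret at most $C\sigma D\sqrt N$ must have $q(2C)^2\le7\varepsilon$. As $\varepsilon\to0$ this forces $C=\Omega(\sqrt{\log(1/\varepsilon)})$. So the dependence on $\varepsilon$ in Theorems 1 and 7 is optimal, and $\varepsilon=0$ is incompatible with $O(\sqrt N)$ regret.

## 5. Intrinsic Bounds on the Cost Vectors

Now let $\mathcal C=\{b:w(b)\le L_\infty\}$, ignoring components of the costs perpendicular to $\mathcal P$. For the cube and both permutahedra, Theorem 24 of Anderson and Leith (2020) gives pseudo-regret $O(L_\infty^2d/\Delta)$, alongside regret $O(L_\infty\sqrt{dN})$.

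By John's theorem the span of $\mathcal P-\mathcal P$ has a Euclidean norm whose unit ball $E$ satisfies $E\subset\mathcal P-\mathcal P\subset\sqrt d\,E$. Subgradient in this norm is a fallback with $G=3L_\infty\sqrt d$, and we take $H=L_\infty$.

**Theorem 14** *Let $k=1$ for the cube, $k=d-1$ for the permutahedron and $k=d$ for the signed permutahedron. Algorithm 1 with $\varepsilon=e^{-d}$ has regret $O(L_\infty\sqrt{dN})$ and*
$$\mathcal R_\infty\le(1+e^{-d})\frac{L_\infty^2}{k\Delta}+e^{-d}L_\infty.$$
*For each sufficiently small $\Delta$, every algorithm has pseudo-regret at least $L_\infty^2/(4k\Delta)$ under some law on $\mathcal C$ with gap $\Delta$.*

**Proof** For the generators $h_i$ we have $\sum_i|b\cdot h_i|=w(b)$. We claim also that $|b\cdot h_i|\le w(b)/k$. For the cube this is immediate. For the permutahedron the triangle inequality gives $\sum_{p<p'}|b(p)-b(p')|\ge(d-1)|b(i)-b(j)|$. The signed permutahedron contains each $\pm de_i$, so $w(b)\ge2d\|b\|_\infty\ge d|b\cdot h_i|$.

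Thus $\sum_i(b\cdot h_i)^2\le L_\infty^2/k$ on $\mathcal C$. The upper bounds follow from (10) and Theorem 1.

For the lower bound use the costs $s_nL_\infty e_1/w(e_1)$, where the signs $s_n$ have mean $\pm\mu$. The gaps in the three cases are $\mu L_\infty$, $\mu L_\infty/(d-1)$ and $\mu L_\infty/2d$. Lemma 13 gives pseudo-regret at least $L_\infty/(2\mu)$ for one of the two signs. ∎

## 6. Open Problems

### 6.1 Computational Cost

As written, $z_n$ and $\delta_n$ are averages over exponentially many subsets. It suffices to draw one fresh subset $I$ each turn and use $\hat z_n=\pi(S_I)$ and $\hat\delta_n=\ell(S_I,b_n)$ in their place. Theorem 1 then holds unchanged, with the regret against each fixed sequence bounded in expectation.

To see this, note that the stage of turn $n$ is decided before its subset is drawn. So the sums of $b_n\cdot\hat z_n$ and $\hat\delta_n$ over stage 2 have the same expectations as those of $b_n\cdot z_n$ and $\delta_n$, and the proof of Lemma 4 goes through. Given the costs, the $\hat\delta_t$ are independent, lie in $[0,H]$ and have means $\delta_t$. So the conditional mean of $\exp(\sum_t\hat\delta_t/H)$ is at most the product in (4), and Lemma 6 still holds. Finally $F_{n-1}$ depends only on the costs, so the stage 2 estimate is unchanged.

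This version makes three linear optimisations per turn. It projects only in stage 3, which under i.i.d costs lasts at most $\varepsilon$ turns in expectation. It does store all past costs, and we do not know whether memory $O(d)$ suffices for Theorem 1.

### 6.2 Remaining Constants

For regret $CLD\sqrt N$ with $C$ large, we have shown the least possible $\varepsilon$ is $\exp(-\Theta(C^2))$. The constant in the exponent is open. We also do not know whether some algorithm attains the leading constant $1/2$ with a remainder independent of dimension. Finally, Corollary 10 is exact whenever the diameter is attained by an edge, but we have no formula for the best constant on an arbitrary polytope.

## Appendix A: Geometry of the Examples

The simplex is the convex hull of the coordinate vectors $e_i$, and the cube is $[-1,1]^d$. The Birkhoff polytope is the hull of the $d\times d$ permutation matrices. The permutahedron is the hull of the permutations of $(1,\dots,d)$, and the signed permutahedron also allows sign changes. Their squared diameters are, in order, $2$, $4d$, $2d$, $d(d^2-1)/3$ and $2d(d+1)(2d+1)/3$.

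**Generators.** Comparing support functions gives the following.

- The cube has generators $2e_i$, and $\sum hh^\top=4I$.
- The permutahedron has generators $e_i-e_j$ for $i<j$, and $\sum hh^\top=dI-\mathbf 1\mathbf 1^\top$.
- The signed permutahedron has generators $2e_i$ and $e_i\pm e_j$ for $i<j$, and $\sum hh^\top=2(d+1)I$.

In each case $|a\cdot h|$ is a nonnegative integer combination of vertex gaps, so it is zero or at least $\Delta$. For the cube, flipping coordinate $i$ of an optimal vertex gives gap $2|a(i)|$. For the permutahedron assume $a(1)\le\dots\le a(d)$. Swapping adjacent coordinates of $(d,\dots,1)$ gives the gaps $a(i+1)-a(i)$. For the signed permutahedron assume also $a(1)\ge0$. Swapping adjacent coordinates of $-(1,\dots,d)$ gives the same gaps, and flipping its first sign gives $2a(1)$.

**Directions for Theorem 12.** If $\mathcal F$ is an edge of length $D$, take $v$ along it. Then $W=\gamma=D$. This covers the simplex. It also covers the Birkhoff polytope, where the matrices supported on the identity and a cyclic shift form such an edge. In the other cases take $\mathcal F=\mathcal P$.

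- For the cube take $v=\mathbf 1/\sqrt d$. Then $W=2\sqrt d$ and $\gamma=2/\sqrt d$.
- For the permutahedron let $p=\lfloor d/2\rfloor$ and take $v$ along $e_1+\dots+e_p-\frac pd\mathbf 1$. Then $W=\sqrt{dp(d-p)}$ and $\gamma=\sqrt{d/(p(d-p))}$.
- For the signed permutahedron take $v=\mathbf 1/\sqrt d$. Then $W=(d+1)\sqrt d$ and $\gamma=2/\sqrt d$.

In every case $W\gamma=\kappa$ and $W\ge D/2$.

## Appendix B: Probability

**Theorem 15 (Zhai, 2018)** *Let $X_1,\dots,X_n$ be i.i.d centred vectors in $\mathbb R^d$ with $\|X_i\|\le R$. Let $Z$ be a centred Gaussian vector with the same covariance. The quadratic Wasserstein distance between $n^{-1/2}\sum_iX_i$ and $Z$ is at most $5\sqrt d\,R(1+\log n)/\sqrt n$.*

The next statement is the case at the origin of Daley's bound on the renewal function.

**Theorem 16 (Daley, 1980)** *Let $X_1,X_2,\dots$ be i.i.d real variables with mean $\mu>0$ and finite variance. Then*
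$$\sum_{n\ge0}P(X_1+\dots+X_n\le0)\le\frac{\mathbb E[X_1^2]}{\mu^2}.$$
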